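\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\srb}{\nu_{\mathrm{SRB}}}
\newcommand{\ldim}{\underline{\dim}\,}
\newcommand{\dens}{\overline{\mathrm d}}
\newcommand{\law}{\operatorname{law}}

\begin{document}

\title{Selection of SRB Measures by Singular Noise in Hyperbolic Systems with One Unstable Direction}
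\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero-noise limit of $X_{t+1}=f(X_t)+\gamma\varepsilon_{t+1}$ on a torus when the noise need not have a density. The map $f$ is $C^2$. It is either an expanding circle map or a diffeomorphism with a transitive hyperbolic attractor having one unstable direction. The noise law is not carried by a hyperplane and, except on the circle, has a logarithmic moment. It may be finitely supported.

Under an explicit nonlinearity condition on $f$, we prove that time averages equidistribute towards the SRB measure after $O(\log(1/\gamma))$ steps, uniformly over all initial points near the attractor. This time scale is optimal. In particular, every zero-noise limit of invariant measures is a multiple of the SRB measure near the attractor.

The condition holds on an open dense set of smooth systems of this kind and for every non-affine analytic expanding circle map. It cannot be dropped: for affine expanding circle maps, we determine exactly which noise laws fail to select Lebesgue measure.
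\end{abstract}

\section{Introduction}

Consider the perturbed dynamical system
\begin{equation}\label{eq:chain}
X_{t+1}=f(X_t)+\gamma\varepsilon_{t+1},
\end{equation}
where the $\varepsilon_t$ are i.i.d.\ with law $\mu$. If $f$ is continuous, every weak limit as $\gamma\to0$ of invariant measures $\nu^\gamma$ of this chain is $f$-invariant. The selection problem is to decide which $f$-invariant measures occur.

Following Fort and Pag\`es \cite{FP}, Attali \cite{Attali} studies this problem for noise that has a second moment but need not have a density. Given a Lyapunov function, he localizes the limits and excludes nondegenerate unstable equilibria. His last example, the tent map, shows that the approach gives no information on chaotic dynamics. On a chaotic attractor, one has to exclude infinitely many unstable periodic orbits and uncountably many fractal measures. The measure expected to remain is the Sinai--Ruelle--Bowen (SRB) measure.

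The classical theorems that confirm this expectation assume that the noise has a density, and some assumption is needed. Take $f(x)=3x$ on the circle, fair signs $\varepsilon_t=\pm1$, and $\gamma=3^{-n}$. The law of $\sum_{i=1}^n\pm3^{-i}$ is invariant for \eqref{eq:chain}, and it converges to a Cantor measure.

We show that, for hyperbolic systems with one unstable direction, such examples are caused by linearity. Suppose that a certain component of $D^2f$ does not vanish identically on any invariant set of positive entropy. Then every nondegenerate noise with a logarithmic moment selects the SRB measure. It does so from every initial point near the attractor, within a bounded multiple of the time $\log(1/\gamma)$ that the noise needs to become visible.

The mechanism is a gain of dimension. The noise injected near a point $x$ reaches macroscopic size after a delay of order $\log(1/\gamma)$. It then appears as a random series whose coefficients are read along the orbit of $x$. The law of this series may have a very small dimension $s$. For nonlinear $f$, however, the series also carries information about $x$. If $x$ has dimension $\alpha$, the resulting point has dimension at least $\min(1,\alpha+s)$. After boundedly many delays the dimension is one, which characterizes the SRB measure.

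\subsection*{Contributions}

The precise assumptions are (H1)--(H3) in Section~\ref{sec:setting}.

\begin{itemize}
\item \textbf{Equidistribution in optimal time.} Under (H1)--(H3), averages over $a\log(1/\gamma)\le t\le b\log(1/\gamma)$ converge to the SRB measure whenever $b>a\ge a_*(f,\mu)$. The convergence is uniform over initial points near the attractor (Theorem~\ref{thm:main}).

\item \textbf{Stochastic stability without a density.} Under the same assumptions, every zero-noise limit of invariant measures is proportional to the SRB measure near the attractor (Corollary~\ref{cor:main}). No values of $\gamma$ are discarded. The nonlinearity assumption holds on an open dense set of the smooth maps considered (Proposition~\ref{prop:generic}).

\item \textbf{A complete answer for analytic expanding circle maps.} If the map is not affine, every noise law other than a point mass selects the absolutely continuous invariant measure, with no moment assumption. If it is affine, we give a necessary and sufficient condition on the noise (Theorem~\ref{thm:circle}).
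\end{itemize}

\subsection*{Related work}

For noise with a density, stochastic stability of expanding maps and hyperbolic attractors is due to Kifer \cite{Kifer} and Young \cite{Young}; see also \cite{BY}. Without a density, the theory of random SRB measures \cite{LQ} describes the invariant measure reached from Lebesgue-typical points. In the example above this is Lebesgue measure, and the Cantor measure goes undetected.

The closest results on \emph{all} invariant measures come from measure rigidity. Brown and Rodriguez Hertz \cite{BRH} prove that an ergodic hyperbolic stationary measure of random surface diffeomorphisms is finitely supported, is SRB, or has a nonrandom stable direction. When the first and last cases can be excluded, this offers another route to Corollary~\ref{cor:main} on surfaces, without a bound on the time. For equidistribution and mixing of random diffeomorphisms, see \cite{Chung,BLOR,DD,BZ}. These works let time tend to infinity for a fixed random system. In \eqref{eq:chain} the random maps merge as $\gamma\to0$. To our knowledge, equidistribution from every point at the scale $\log(1/\gamma)$ had not been proved for nonlinear maps with finitely supported noise, even on the circle.

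Several ideas in the proof are borrowed. Raising dimension repeatedly by a projection theorem is the strategy of \cite{BFLM,BH} in homogeneous dynamics. Applying a projection theorem scale by scale is in the spirit of Hochman and Shmerkin \cite{HS}. Changing a block of the noise while keeping the rest comes from the drift arguments of \cite{BQ,BRH}. We also use Kaufman's energy argument \cite{Kaufman} and a version of the Pliss lemma \cite{Pliss}. The affine counterexamples rest on the arithmetic behind singular Bernoulli convolutions \cite{Erdos39,SV}.

\subsection*{Organization of the paper}

Section~\ref{sec:setting} gives the framework. Section~\ref{sec:limit} represents limits of time averages by a random series. Section~\ref{sec:thin} shows that measures of small dimension charge thin sets, and Section~\ref{sec:exclusion} shows that the random series avoids such sets. Section~\ref{sec:main} contains the selection theorem and the examples. Genericity is proved in the appendix.

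\section{Hyperbolic framework and standing assumptions}\label{sec:setting}

\subsection{Notation and assumptions}

The state space is $\T^d=\R^d/\Z^d$, and $\mu$ is a probability on $\R^d$. The letter $C$ denotes a constant whose value may change, and $A\asymp B$ means $C^{-1}B\le A\le CB$. The upper density of a subset of $\N$ is written $\dens$. A measure on $\R$ is \emph{$s$-Frostman} if, for some $C$, every interval $J$ has mass at most $C|J|^s$.

\medskip
\noindent\textbf{(H1)} (\emph{One unstable direction}). One of the following holds.
\begin{itemize}
\item[(E)] $d=1$, the map $f$ is $C^2$, and $|f'|>1$. We put $\Lambda=\T$, $E^u=\R$ and $E^s=\{0\}$.
\item[(A)] $d\ge2$, the map $f$ is a $C^2$ diffeomorphism, and $\Lambda$ is a transitive hyperbolic attractor with splitting $E^u\oplus E^s$ and $\dim E^u=1$.
\end{itemize}

\noindent\textbf{(H2)} (\emph{Nondegenerate noise}). The law $\mu$ is not carried by an affine hyperplane. In case (A), moreover, $\int\log^+|y|\,\mu(dy)<\infty$.

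\medskip
For $z\in\Lambda$, let $e_z$ be a unit vector of $E^u_z$. Let $\hat\ell_z$ be the linear form that vanishes on $E^s_z$ and satisfies $\hat\ell_z(e_z)=1$. Put
\[
J_j(z)=|Df^j_z\,e_z|,\qquad \zeta(z)=\bigl\|\hat\ell_{f(z)}\circ D^2f_z(e_z,\cdot)\bigr\| .
\]
These quantities do not depend on the sign of $e_z$. In case (E), $\zeta=|f''|$.

\medskip
\noindent\textbf{(H3)} (\emph{Nonlinearity}). Every $f$-invariant probability carried by $\{z\in\Lambda:\zeta(z)=0\}$ has zero entropy.

\subsection{Classical facts}

We use four standard consequences of (H1). See \cite{KH} for (F1) and (F3), \cite{HP} for (F2), and \cite{Bowen,LY,PU} for (F4).

\medskip
\noindent\textbf{(F1)} (\emph{Cones}). There are $\lambda>1$, an open neighborhood $U$ of $\Lambda$ with $\bigcap_{n\ge0}f^n(\overline U)=\Lambda$, and a continuous field of closed cones on $U$ with the following properties. Over $\Lambda$, the cones contain $E^u$ in their interior and meet $E^s$ only at $0$. Let $F$ be a composition of $j\ge1$ maps $f+w$, where the vectors $w$ are small enough in case (A) and arbitrary in case (E). Then $F$ maps $U$ into a fixed compact subset of $U$, its derivative maps cones strictly inside cones, and
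\[
|DF\,v|\asymp\|DF\|\,|v|\ge C^{-1}\lambda^j|v|
\]
for $v$ in the cone.

\medskip
Along an orbit of such a composition, let $D_{i,j}$ be the norm of the derivative from time $i$ to time $j$. Then (F1) gives
\begin{equation}\label{eq:mult}
D_{i,k}\asymp D_{i,j}D_{j,k},\qquad C^{-1}\lambda^{j-i}\le D_{i,j}\le C^{j-i}\qquad(i\le j\le k).
\end{equation}
By the chain rule,
\begin{equation}\label{eq:dist}
\|D^2F\|\le C\sum_{i<j}D_{i+1,j}D_{0,i}^2\le C\|DF\|^2\qquad\text{on }U.
\end{equation}

\noindent\textbf{(F2)} (\emph{Regularity}). Since $E^s$ has codimension one, it extends near $\Lambda$ to a $C^1$ field tangent to the stable foliation. Local unstable manifolds are $C^2$ curves in $\Lambda$, and they depend continuously on the base point in the $C^2$ topology.

\medskip
\noindent\textbf{(F3)} (\emph{Charts and bounded distortion}). Let $B_j(z,\epsilon)$ be the set of $z'\in\Lambda$ whose orbit stays within $\epsilon$ of that of $z$ at times $0,\dots,j$. Fix $\epsilon_0>0$ small. Then $J_j(z')\asymp J_j(z)$ for $z'\in B_j(z,2\epsilon_0)$. Moreover, $\Lambda$ is covered by finitely many \emph{charts} $(O,\pi)$, obtained by projecting along stable leaves. Here $O$ is open, $\pi:\T^d\to\R$ is $C^1$, $\ker d\pi=E^s$ on $O\cap\Lambda$, and for $z,z'\in O\cap\Lambda$,
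\begin{align}
|\pi z-\pi z'|\le C^{-1}/J_j(z)&\ \Longrightarrow\ z'\in B_j(z,\epsilon_0),\label{eq:chart1}\\
z'\in B_j(z,2\epsilon_0)&\ \Longrightarrow\ |\pi z-\pi z'|\le C/J_j(z).\label{eq:chart2}
\end{align}

\noindent\textbf{(F4)} (\emph{Dimension}). For an ergodic probability $m$ on $\Lambda$ with entropy $h(m)$, put
\[
\dim m=h(m)\Big/\int\log J_1\,dm .
\]
Then $\dim m\le1$, with equality exactly for the SRB measure $\srb$. The conditional measures of $m$ on unstable manifolds have local dimension $\dim m$ almost everywhere. In case (E), this holds for $m$ itself, and $\srb$ is the absolutely continuous invariant probability.

\medskip
For an invariant probability $\nu$, let $\ldim\nu$ be the essential infimum of $\dim m$ over its ergodic components.

\section{Asymptotics of time averages as $\gamma\to0$}\label{sec:limit}

In this section we assume (H1) and (H2).

\subsection{Extracting signs from the noise}

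Choose a ball on which the restriction of $\mu$ is not carried by a hyperplane. Let $\varepsilon',\varepsilon''$ be independent with law $\mu$. If both lie in the ball, put $\bar\varepsilon=(\varepsilon'+\varepsilon'')/2$ and $v=(\varepsilon'-\varepsilon'')/2$. Otherwise put $\bar\varepsilon=\varepsilon'$ and $v=0$. By symmetry, $\bar\varepsilon+\sigma v$ has law $\mu$ if $\sigma$ is an independent fair sign. We may therefore write
\[
\varepsilon_t=\bar\varepsilon_t+\sigma_tv_t .
\]
The vector $v$ is bounded and $\E[vv^\top]$ is positive definite. Hence there is $c_1>0$ such that
\begin{equation}\label{eq:nondeg}
\PP\bigl(|\psi(v)|\ge c_1\|\psi\|\bigr)\ge c_1\qquad\text{for every linear form }\psi .
\end{equation}

In case (A), we replace $\bar\varepsilon_t$ by $0$ whenever $|\bar\varepsilon_t|>\gamma^{-1/2}$. By the logarithmic moment, this changes the first $O(\log(1/\gamma))$ steps with probability $o(1)$, so it does not affect the limits below. In both cases, (F1) now applies to the chain started in $U$ when $\gamma$ is small.

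\subsection{The limiting random series}

Put
\[
W_\gamma(a,b)=\N\cap[a\log(1/\gamma),\,b\log(1/\gamma)].
\]
For $a>0$, let $\mathcal M(a)$ be the set of weak limits of $|W|^{-1}\sum_{t\in W}\law(X_t)$. Here $W=W_\gamma(a',b')$ with fixed $b'>a'\ge a$, the limit is along any sequence $\gamma\to0$, and the initial point $X_0\in U$ may depend on $\gamma$. Since $\gamma\varepsilon_t\to0$ in probability and $|W|\to\infty$, the elements of $\mathcal M(a)$ are $f$-invariant probabilities on $\Lambda$.

Given $x\in\Lambda$ and a unit vector $e\in E^u_x$, let $\ell_i$ be the linear form such that
\[
\ell_i=0\ \text{ on }E^s_{f^i(x)},\qquad \ell_i(Df^i_x\,e)=1 .
\]
Note that $\|\ell_i\|\asymp1/J_i(x)$.

\begin{proposition}[Representation after one delay]\label{prop:limit}
There are constants $a_0,R_0$ with the following property. For every $a>0$ and $\nu\in\mathcal M(a+a_0)$, one can find $\nu'\in\mathcal M(a)$ and, on one probability space:
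\begin{itemize}
\item a point $x$ with law $\nu'$ and a unit vector $e\in E^u_x$;
\item i.i.d.\ copies $(v_i)_{i\ge1}$ of $v$, independent of $(x,e)$;
\item a $C^1$ curve $\Phi:[-R_0,R_0]\to\Lambda$ whose derivative never lies in $E^s$;
\item i.i.d.\ fair signs $(\sigma_i)_{i\ge1}$, independent of all the above.
\end{itemize}
They can be chosen so that the point
\[
\Phi(S),\qquad S=\sum_{i\ge1}\sigma_i\,\ell_i(v_i),
\]
satisfies $\nu\le C\sum_{j=0}^{j_0}f^j_*\law(\Phi(S))$ for some $C$ and $j_0$.
\end{proposition}

We take $R_0$ larger than every possible value of $\sum_i|\ell_i(v_i)|$. Nothing is asserted about the dependence between $\Phi$ and $x$.

\begin{proof}
Put $a_0=2/\log\lambda$. Let $\nu$ arise from the windows $W=W_\gamma(a',b')$, and put $W'=W_\gamma(a'-a_0,b')$. Let $t_0$ be uniform on $W'$ and independent of the chain. Along a subsequence, $\law(X_{t_0})$ converges to some $\nu'\in\mathcal M(a)$. Fix $n\ge1$. Below, $\gamma$ is small in terms of $n$, and constants do not depend on $n$ unless indicated.

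\medskip
\textsc{Step 1. Construction of the curve.}
Choose a Borel unit vector field $e(\cdot)$ in the cones that spans a continuous extension of $E^u$. For $t\in W'$, run the chain from $X_t$ for $n$ steps with $\sigma_{t+1},\dots,\sigma_{t+n}$ replaced by $0$. Call the endpoint $\bar X$. Let $A_i$ be the derivative along this modified orbit from time $t+i$ to time $t+n$, and put $V=A_0\,e(X_t)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
X_{t+n}=\bar X+\gamma\sum_{i=1}^n\sigma_{t+i}A_iv_{t+i}+O_n(\gamma^2).
\end{equation}
By (F1), $\|A_i\|\le C\lambda^{-i}|V|$. So if $R_0$ is large, $X_{t+n}$ lies in the ball $\mathcal B$ with center $\bar X$ and radius $R_0\gamma|V|$.

Let $F_j$ be the composition of the maps $f+\gamma\varepsilon_i$ for $t+n<i\le j$. Let $T=T(t)$ be the first $j$ for which $\gamma|V|\,\|DF_j(\bar X)\|\ge c_0$. By \eqref{eq:dist}, the function $1/\|DF_T\|$ is $C$-Lipschitz on $\mathcal B$. If the constant $c_0$ is small enough, it follows that
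\begin{equation}\label{eq:ball}
\gamma|V|\,\|DF_T\|\asymp1\qquad\text{on }\mathcal B .
\end{equation}
Define $\Phi_\gamma(u)=F_T(\bar X+\gamma uV)$ for $|u|\le R_0$. Its derivative lies in the cones, $|\Phi_\gamma'|\asymp1$, and $|\Phi_\gamma''|\le C$. This curve does not depend on $\sigma_{t+1},\dots,\sigma_{t+n}$.

\medskip
\textsc{Step 2. The times $T(t)$ fill the window.}
Along the actual orbit, \eqref{eq:mult} and \eqref{eq:ball} give $D_{t,T(t)}\asymp1/\gamma$. Hence $|T(t+1)-T(t)|\le j_0$ for a constant $j_0$, and $0\le T(t)-t\le a_0\log(1/\gamma)-1$. In particular $T(\min W')\le\min W$ and $T(\max W')\ge\max W$. Every element of $W$ is therefore of the form $T(t)+j$ with $t\in W'$ and $0\le j\le j_0$. For continuous $g\ge0$,
\begin{equation}\label{eq:dom}
\frac1{|W|}\sum_{t\in W}\E\,g(X_t)\le\frac{|W'|}{|W|}\sum_{j=0}^{j_0}\E\,g(X_{T(t_0)+j}).
\end{equation}
The ratio $|W'|/|W|$ is bounded. Each $T(t)$ is a stopping time, so we may replace $X_{T(t_0)+j}$ by $f^j(X_{T(t_0)})$ at the cost of an error $o(1)$.

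\medskip
\textsc{Step 3. Passage to the limit.}
Take $t=t_0$. The curves $\Phi_\gamma$ lie in a fixed compact subset of $C^1$. Along a subsequence,
\[
\bigl(X_t,\ e(X_t),\ (v_{t+i})_{i\le n},\ \Phi_\gamma,\ (\sigma_{t+i})_{i\le n},\ X_T\bigr)
\]
converges in law to some $(x,e,(v_i)_{i\le n},\Phi_n,(\sigma_i)_{i\le n},y_n)$ with the required independence properties. The curve $\Phi_n$ lies in $\Lambda$: in case (A), its points are limits of endpoints of increasingly long and accurate pseudo-orbits in $U$. By \eqref{eq:dom}, $\nu\le C\sum_{j\le j_0}f^j_*\law(y_n)$.

In this limit, $A_i$ becomes $Df^{n-i}_{f^i(x)}$ and $V$ becomes $Df^n_xe$. The vector $v_i-\ell_i(v_i)Df^i_xe$ is bounded and lies in $E^s$. So the sum in \eqref{eq:taylor} becomes $S_n\,Df^n_xe+O(1)$, where $S_n=\sum_{i\le n}\sigma_i\ell_i(v_i)$. By \eqref{eq:ball},
\[
\operatorname{dist}\bigl(y_n,\Phi_n(S_n)\bigr)\le C/J_n(x)\le C\lambda^{-n}.
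\]
Now take a subsequential limit in law as $n\to\infty$. The derivatives of the curves stay in the cones and are bounded away from zero, so $\Phi'\notin E^s$.
\end{proof}

\section{Localization of invariant measures on thin sets}\label{sec:thin}

An invariant measure of small dimension is sparse at most scales. The following definition records this property, which is stronger than small Hausdorff dimension.

\begin{definition}\label{def:thin}
A set $G\subset\R$ is \emph{$\beta$-thin} if there are a constant $C$ and closed sets $A_{k,L}$, $k,L\in\N$, increasing in $L$, such that:
\begin{itemize}
\item[(i)] the part of $A_{k,L}$ in any interval of length $2^{-k}$ can be covered by $C2^{\beta L}$ intervals of length $2^{-k-L}$;
\item[(ii)] for every $y\in G$, one has $\dens\{k:y\notin A_{k,L}\}\to0$ as $L\to\infty$.
\end{itemize}
\end{definition}

We may always enlarge $G$ to the Borel set of all points satisfying (ii). Since $A_{k,L}\subset A_{k,L'}$ for $L'\ge L$, each $A_{k,L}$ has Hausdorff dimension at most $\beta$. Hence so does $G$.

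\begin{proposition}\label{prop:thin}
Assume \textup{(H1)}. Let $\nu$ be an invariant probability on $\Lambda$ and let $\beta>\ldim\nu$. There is a Borel set $\mathcal G\subset\Lambda$ with $f^{-1}\mathcal G=\mathcal G$ and $\nu(\mathcal G)>0$ such that $\pi(\mathcal G\cap O)$ is $\beta$-thin for every chart $(O,\pi)$.
\end{proposition}

\begin{proof}
Let $j_k(z)$ be the first $j$ with $J_j(z)\ge2^k$. Define
\begin{align*}
Z_L&=\bigl\{z\in\Lambda:\ \nu\bigl(B_{j_l(z)}(z,\epsilon_0)\bigr)\ge2^{-\beta l}\text{ for all }l\ge L\bigr\},\\
\mathcal G&=\bigl\{z\in\Lambda:\ \dens\{j:f^j(z)\notin Z_L\}\to0\text{ as }L\to\infty\bigr\}.
\end{align*}
Clearly $f^{-1}\mathcal G=\mathcal G$. Let $m_z$ be the ergodic component of $z$. The Shannon--McMillan--Breiman theorem, for a finite partition of diameter less than $\epsilon_0$, and Birkhoff's theorem give
\[
\limsup_{l\to\infty}-\frac1l\log_2\nu\bigl(B_{j_l(z)}(z,\epsilon_0)\bigr)\le\dim m_z\qquad\nu\text{-a.e.}
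\]
Thus $\bigcup_LZ_L$ covers almost all of the invariant set $\{z:\dim m_z<\beta\}$, which has positive measure. For almost every $z$ in this set, $m_z(Z_L)\to1$, and then $z\in\mathcal G$ by Birkhoff's theorem.

Let $A_{k,L}$ be the closure of $\pi\{z\in O\cap\Lambda:f^{j_k(z)}(z)\in Z_L\}$. The map $k\mapsto j_k(z)$ has fibers of bounded size and satisfies $j_k(z)\le C(k+1)$. This gives (ii).

For (i), split the interval into boundedly many pieces so that, by \eqref{eq:chart1}, any two points $z,z'$ projecting into the same piece satisfy $z'\in B_{j_k(z)}(z,\epsilon_0)$. By bounded distortion, $j_k$ takes boundedly many values over a piece. Fix a piece and one such value $j$.

To each $z$ over this piece with $j_k(z)=j$ and $f^jz\in Z_L$, attach the set $B_{j_L(f^jz)}(f^jz,\epsilon_0)$. It has mass at least $2^{-\beta L}$. Suppose that the sets attached to $z$ and $z'$ meet, and say $i:=j_L(f^jz)\le j_L(f^jz')$. Then $z'\in B_{j+i}(z,2\epsilon_0)$ and $J_{j+i}(z)\ge2^{k+L}$. By \eqref{eq:chart2}, $|\pi z-\pi z'|\le C2^{-k-L}$. So a family of such points whose projections are more than $C2^{-k-L}$ apart has at most $2^{\beta L}$ elements. This proves (i).
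\end{proof}

\section{Exclusion of thin sets}\label{sec:exclusion}

This section involves no dynamics. Balls in $\R^2$ are closed and taken in the supremum norm.

\subsection{A projection estimate at one scale}

\begin{lemma}\label{lem:proj}
Let $0\le\beta<\beta_1\le1$ and $C_0>0$. There is a sequence $\epsilon_L\to0$ with the following property. Put $\delta=2^{-L}$, with $L\ge1$. Let $\Omega$ and $\tau$ be independent random variables. Let $(u,u')\in\R^2$ be a function of $\Omega$, let $(\theta,\theta_0)\in\R^2$ be a function of $\tau$, and let $Y$ be a function of both. Assume that:
\begin{itemize}
\item $|Y-u'-\theta u-\theta_0|\le\delta$;
\item $\E\theta^2\le C_0$, and $\PP(\theta\in J)\le C_0|J|$ for all intervals with $|J|\ge\delta$;
\item $A\subset\R$ is a Borel set whose part in any unit interval can be covered by $C_0\delta^{-\beta}$ intervals of length $\delta$.
\end{itemize}
Let $\rho$ be the conditional law of $p=(u,Y)$ given $\tau$. Then
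\[
\PP\Bigl(Y\in A,\ \ \rho(B(p,r))\le(2r)^{\beta_1}\rho(B(p,1))\text{ for all }r\le1\Bigr)\le\epsilon_L .
\]
\end{lemma}

\begin{proof}
We discard the event $|\theta|>L$, which has probability at most $C_0L^{-2}$. Let $\bar\rho$ be the law of $\bar p=(u,u')$. Fix $\tau$ with $|\theta|\le L$, and consider two values of $\Omega$. If the corresponding points $\bar p$ are within $r\ge\delta$ of each other, the points $p$ are within $4Lr$. If the points $p$ are within $1$, the points $\bar p$ are within $4L$. So on the event in the statement, $\bar p$ belongs to the deterministic set
\[
F=\bigl\{z:\ \bar\rho(B(z,r))\le(8Lr)^{\beta_1}\bar\rho(B(z,4L))\text{ for all }\delta\le r\le1\bigr\}.
\]

Tile the plane by unit squares $Q$. Let $m_Q$ be the $\bar\rho$-mass of the closed $4L$-neighborhood of $Q$, so that $\sum_Qm_Q\le CL^2$. Given $\tau$ with $|\theta|\le L$, the values of $Y$ on $\{\bar p\in Q\}$ lie in an interval of length $4L$. There $A$ is covered by $CL\delta^{-\beta}$ intervals of length $\delta$. By the Cauchy--Schwarz inequality,
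\[
\PP(|\theta|\le L,\ \bar p\in F\cap Q,\ Y\in A)^2\le CL\delta^{-\beta}\,
\PP\bigl(|\theta|\le L,\ \bar p_1,\bar p_2\in F\cap Q,\ |Y_1-Y_2|\le\delta\bigr).
\]
The indices refer to two independent copies of $\Omega$ with the same $\tau$.

Fix $\bar p_1,\bar p_2$ at distance $r\in[6\delta,1]$. The last event implies $|u_1'-u_2'+\theta(u_1-u_2)|\le3\delta$. This forces $|u_1-u_2|\ge r/(2L)$ and confines $\theta$ to an interval of length $12L\delta/r$. Its conditional probability is thus at most $CL\delta/r$. For $r<6\delta$ we bound it by $1$. Summing over dyadic distances and using the definition of $F$, the probability on the right is at most
\[
C\sum_{l=0}^LL\delta2^l\,(L2^{-l})^{\beta_1}m_Q^2\le CL^3\delta^{\beta_1}m_Q^2 .
\]
Take square roots and sum over $Q$. The lemma follows with $\epsilon_L=C_0L^{-2}+CL^4\delta^{(\beta_1-\beta)/2}$.
\end{proof}

\subsection{A gain of dimension for random series}

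Let $I$ be a compact interval. Let $w_i\in C^1(I)$ and let $r_i:I\to(0,\infty)$ be continuous, for $i\ge1$. We assume the following uniform bounds.

\medskip
\noindent\textbf{(R)} One has $r_1\asymp1$, $C^{-l}\le r_{i+l}/r_i\le C\lambda^{-l}$, $|w_i|\le Cr_i$, $|w_i'|\le C$, and
\[
|w_i'(\xi')-w_i'(\xi)|\le\omega\bigl(|\xi'-\xi|/r_i(\xi)\bigr),
\]
where $\lambda>1$ and $\omega$ is nondecreasing with $\omega(0+)=0$.

\medskip
Let $R_0\ge\sup_I\sum_i|w_i|$. Let $(\xi,\varphi)$ be a random element of $I\times C^1([-R_0,R_0],\R)$ with an arbitrary joint law. Let $(\sigma_i)$ be i.i.d.\ fair signs independent of it, and put
\[
S=\sum_{i\ge1}\sigma_iw_i(\xi),\qquad y=\varphi(S).
\]
Fix a partition $\mathcal I\sqcup\mathcal J$ of the indices. The signs in $\mathcal I$ will supply new dimension. Those in $\mathcal J$ will transfer the dimension of $\xi$ to $y$.

\medskip
\noindent\textbf{(D1)} For almost every value of $\xi$, the law of $\sum_{i\in\mathcal I}\sigma_iw_i(\xi)$ is $s$-Frostman.

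\medskip
\noindent\textbf{(D2)} The law of $\xi$ has lower local dimension at least $\alpha$ almost everywhere.

\medskip
\noindent\textbf{(D3)} There is $c>0$ with the following property. Call $j$ \emph{$K$-good} for $\xi$ if $|w_i'(\xi)|\ge c$ for at least $cK$ indices $i\in\mathcal J\cap(j-K,j]$. Then almost surely
\[
\dens\{j:\ j\text{ is not $K$-good for }\xi\}\to0\qquad\text{as }K\to\infty .
\]

\begin{theorem}[Exclusion of thin sets]\label{thm:gain}
Assume \textup{(R)} and let $G$ be a $\beta$-thin Borel set. Then $\PP(y\in G,\ \varphi'(S)\ne0)=0$ in each of the following cases:
\begin{itemize}
\item[(a)] \textup{(D1)} holds and $\beta<s$;
\item[(b)] \textup{(D1)--(D3)} hold and $\beta<\min(1,\alpha+s)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), condition on $(\xi,\varphi)$. The law of $S$ is then $s$-Frostman, while $\varphi^{-1}(G)\cap\{\varphi'\neq0\}$ has Hausdorff dimension at most $\beta$.

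For (b), fix $\beta<\beta_1<\beta_2<\min(1,\alpha+s)$ and $H>1$. It suffices to show that
\[
\mathcal E=\{y\in G,\ 1/H\le|\varphi'(S)|\le H\}
\]
has probability zero. Fix an integer $L$, put $\delta=2^{-L}$, and fix an integer $K\ge\delta^{-2}$. In Step~3 we choose a large integer $R$ and then a small $\eta<1/(4H)$. Both depend only on $H,L,K$ and the data in (R).

\medskip
\textsc{Step 1. The joint law of $\xi$ and $y$.}
Up to a null set, $\mathcal E$ is covered by countably many disjoint events $\mathcal A$ of positive probability, each with the following properties.
\begin{itemize}
\item It is determined by $(\xi,\varphi,\sigma_1,\dots,\sigma_{n_0})$ for some $n_0=n_0(\mathcal A)$.
\item There is a constant $\kappa$ with $1/(2H)\le|\kappa|\le2H$ such that, on $\mathcal A$, we have $|\varphi'-\kappa|\le\eta$ throughout the interval with center $\sum_{i\le n_0}\sigma_iw_i(\xi)$ and radius $\sum_{i>n_0}|w_i(\xi)|$.
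\item The Frostman constant in (D1) is bounded on $\mathcal A$.
\end{itemize}
To obtain these events, take the least $n_0$ for which the second property holds with a rational $\kappa$. Then take the first such $\kappa$ in a fixed enumeration, and subdivide according to the Frostman constant.

On $\mathcal A$, let $\rho$ be the conditional law of
\[
p=(\sqrt K\,\xi,\ y)
\]
given $\mathcal A$ and the signs $\sigma_i$ with $i\in\mathcal J$, $i>n_0$. If we also condition on $(\xi,\varphi,\sigma_1,\dots,\sigma_{n_0})$, the law of $y$ is $s$-Frostman, with a constant depending only on $\mathcal A$. Together with (D2), this shows that
\[
\phi_k=-\log_2\rho(B(p,2^{-k}))
\]
satisfies $\liminf_k\phi_k/k\ge\beta_2$ almost surely on $\mathcal A$.

\medskip
\textsc{Step 2. Regular scales are frequent.}
Call $k$ \emph{regular} if $\phi_{k+l}\ge\phi_k+\beta_1l$ for all $l\ge0$. Put $M_k=\min_{l\ge k}(\phi_l-\beta_1l)$. Then $\liminf_nM_n/n\ge\beta_2-\beta_1$, and
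\[
M_{k+1}-M_k\le\mathbf 1_{\{k\text{ regular}\}}\,(\phi_{k+1}-\phi_k).
\]
Every probability $\rho$ on $\R^2$ satisfies
\[
\int\frac{\rho(B(z,2r))}{\rho(B(z,r))}\,\rho(dz)\le25,
\]
as one sees by tiling the plane with squares of side $r$. Since $(\log_2x)^2\le2x$ for $x\ge1$, we get $\E[\mathbf 1_{\mathcal E}(\phi_{k+1}-\phi_k)^2]\le50$. Fatou's lemma and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:pliss}
(\beta_2-\beta_1)^2\,\PP(\mathcal E)^2\le50\,\limsup_{n\to\infty}\frac1n\sum_{k<n}\PP(\mathcal E,\ k\text{ regular}).
\end{equation}

\textsc{Step 3. A block of signs acts as a random shear.}
Let $j_k(\xi)$ be the first $j$ with $r_j(\xi)\le2^{-k}$. Tile $\R$ by half-open intervals $Q$ of length $2^{-k}/\sqrt K$, and let $3Q$ be the union of $Q$ and its two neighbors. Call $Q$ \emph{good} if it contains a point $\xi_Q\in I$ for which $j=j_k(\xi_Q)-R$ is $K$-good.

Fix $\mathcal A$ and a good $Q$, and put $\mathcal K=\mathcal J\cap(j-K,j]$. If $k$ is large in terms of $\mathcal A$, then $j-K>n_0$ for every such $Q$. By (R),
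\[
C^{-1}\lambda^R2^{-k}\le r_i(\xi_Q)\le C^{K+R}2^{-k}\qquad(i\in\mathcal K).
\]
Let $\bar y$ be the value of $y$ when the signs indexed by $\mathcal K$ are replaced by $0$. Define
\begin{gather*}
u=2^k\sqrt K(\xi-\xi_Q),\qquad u'=2^k\bar y,\qquad Y=2^ky,\\
\theta=\frac\kappa{\sqrt K}\sum_{i\in\mathcal K}\sigma_iw_i'(\xi_Q),\qquad
\theta_0=2^k\kappa\sum_{i\in\mathcal K}\sigma_iw_i(\xi_Q).
\end{gather*}
On $\mathcal A\cap\{\xi\in3Q\}$, linearizing first $\varphi$ and then the $w_i$ gives
\[
|Y-u'-\theta u-\theta_0|\le C_{K,R}\,\eta+4H\sqrt K\,\omega(C\lambda^{-R}).
\]
We choose $R$, and then $\eta$, so that the right side is at most $\delta$.

The Erd\H os--Littlewood--Offord inequality \cite{Erdos45} states that a sum of $n$ terms of modulus at least $x$, with independent fair signs, lies in a given open interval of length $2x$ with probability at most $n^{-1/2}$. Since $j$ is $K$-good for $\xi_Q$, it gives $\PP(\theta\in J)\le C(|J|+K^{-1/2})$. Also $\E\theta^2\le C$. These two constants depend only on $c$, $H$ and (R). Recall that $K^{-1/2}\le\delta$.

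Now condition on $\mathcal A$, on $\xi\in3Q$, and on the signs $\sigma_i$ with $i\in\mathcal J\setminus\mathcal K$, $i>n_0$. Lemma~\ref{lem:proj} applies with $\tau=(\sigma_i)_{i\in\mathcal K}$ and $A=2^kA_{k,L}$. When $\xi\in Q$, the ball $B(p,2^{-k})$ lies in the strip corresponding to $3Q$. Conditioning on $\xi\in3Q$ therefore does not change the ratios of masses inside this ball, and regularity of $k$ implies the mass condition of the lemma. Hence
\begin{equation}\label{eq:onescale}
\PP(\mathcal A,\ \xi\in Q,\ k\text{ regular},\ y\in A_{k,L})\le\epsilon_L\,\PP(\mathcal A,\ \xi\in3Q),
\end{equation}
where $\epsilon_L$ does not depend on $K$, $R$, $\eta$ or $\mathcal A$.

\medskip
\textsc{Step 4. Conclusion.}
Sum \eqref{eq:onescale} over good $Q$, and then over $\mathcal A$ by dominated convergence. This gives
\[
\limsup_{k\to\infty}\PP(\mathcal E,\ \xi\text{ lies in a good }Q,\ k\text{ regular},\ y\in A_{k,L})\le3\epsilon_L .
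\]
If the interval containing $\xi$ is not good, then $j_k(\xi)-R$ is not $K$-good for $\xi$. The map $k\mapsto j_k(\xi)$ has bounded fibers and at most linear growth. By the reverse Fatou lemma, the upper limit in \eqref{eq:pliss} is at most
\[
3\epsilon_L+\E\bigl[\mathbf 1_{\mathcal E}\,\dens\{k:y\notin A_{k,L}\}\bigr]+C\,\E\bigl[\dens\{j:\ j\text{ is not $K$-good for }\xi\}\bigr].
\]
This bound does not involve $R$ or $\eta$. Letting $K\to\infty$ and then $L\to\infty$ gives $\PP(\mathcal E)=0$.
\end{proof}

\section{Exclusion of non-SRB measures}\label{sec:main}

\subsection{A general selection theorem}

\begin{theorem}[Selection in logarithmic time]\label{thm:main}
Assume \textup{(H1)--(H3)}. There are an open neighborhood $U$ of $\Lambda$ and a constant $a_*=a_*(f,\mu)$ such that, for all $b>a\ge a_*$ and every continuous $g$,
\[
\lim_{\gamma\to0}\ \sup_{x\in U}\ \E_x\Biggl|\frac1{|W_\gamma(a,b)|}\sum_{t\in W_\gamma(a,b)}g(X_t)-\srb(g)\Biggr|=0 .
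\]
\end{theorem}

\begin{proof}
We prove that there is $s=s(f,\mu)\in(0,1)$ such that, for all $a>0$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:boot}
\inf_{\nu'\in\mathcal M(a)}\ldim\nu'\ge\alpha\quad\Longrightarrow\quad\inf_{\nu\in\mathcal M(a+a_0)}\ldim\nu\ge\min(1,\alpha+s).
\end{equation}
Assume the left side, take $\nu\in\mathcal M(a+a_0)$, and apply Proposition~\ref{prop:limit}.

\medskip
\textsc{Step 1. Reduction to an unstable curve.}
Assign each index to $\mathcal I$ or $\mathcal J$ by an independent fair coin. Condition on the ergodic component $m$ of $x$; almost surely $\dim m\ge\alpha$. Condition further on the element containing $x$ of a measurable partition subordinate to unstable manifolds. In case (E), use a finite partition into arcs. Finally, condition on $(v_i)$ and on the coins. These are independent of $x$, so the last conditioning does not change its law.

Now $x=\Gamma(\xi)$, where $\Gamma:I\to\Lambda$ is a fixed unstable arc of unit speed. By (F4), $\xi$ satisfies (D2). Replacing $(e,\Phi(u))$ by $(-e,\Phi(-u))$ where necessary, we may assume $e=\Gamma'(\xi)$. The signs are still independent of $(\xi,\Phi)$. Put
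\[
\Gamma_i=f^i\circ\Gamma,\qquad r_i=1/|\Gamma_i'|,\qquad w_i(\xi)=\ell_i(v_i).
\]
Here $\ell_i=r_i\hat\ell_{\Gamma_i}$ is viewed as a function of $\xi$, with $E^u$ oriented by $\Gamma_i'$. Thus $S=\sum_i\sigma_iw_i(\xi)$.

Let $\partial$ denote differentiation with respect to arc length on unstable curves. Then
\[
\ell_i'=r_i'\,\hat\ell_{\Gamma_i}+(\partial\hat\ell)_{\Gamma_i},\qquad
r_i'=-\sum_{j=0}^{i-1}\frac{(\partial\log J_1)(\Gamma_j)}{J_{i-j}(\Gamma_j)} .
\]
By (F2), $\hat\ell$, $\partial\hat\ell$, $J_1$ and $\partial\log J_1$ are bounded and uniformly continuous along oriented unstable curves. The terms of the last sum decay geometrically in $i-j$. So $r_i'$ and $\ell_i'$ are uniformly bounded. It follows that if $|\xi'-\xi|\le\epsilon r_i(\xi)$ with $\epsilon$ small, then $\Gamma_j(\xi)$ and $\Gamma_j(\xi')$ are within arc length $C\epsilon$ for all $j\le i$. The two formulas now give the modulus $\omega$ in (R). The other bounds in (R) are immediate.

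In the next two steps we fix $x$ and use the randomness of $(v_i)$ and of the coins. By Fubini's theorem, the conclusions hold under almost every conditioning made above.

\medskip
\textsc{Step 2. Verification of \textup{(D1)}.}
By \eqref{eq:nondeg}, the events $\{i\in\mathcal I,\ |w_i|\ge c_1r_i\}$ have probability at least $c_1/2$, and they are independent. Choose a constant $q_0$ such that $|w_{i'}|\le c_1r_i/4$ whenever $i'\ge i+q_0$. Let $i_1<i_2<\cdots$ be the multiples of $q_0$ at which the event occurs. By the law of large numbers, $i_n\le Cn$ for large $n$. Hence $|w_{i_n}|\ge2^{-n/s}$ for large $n$, where $s\in(0,1)$ depends only on $f$ and $\mu$.

Since $|w_{i_{n+1}}|\le|w_{i_n}|/4$, the $2^n$ sums $\sum_{l\le n}\pm w_{i_l}$ are more than $|w_{i_n}|$ apart. Conditioning on the other signs, we see that $\sum_{i\in\mathcal I}\sigma_iw_i$ lies in a given interval of length $2^{-n/s}$ with probability at most $2^{-n}$. This is (D1).

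\medskip
\textsc{Step 3. Verification of \textup{(D3)} when $\alpha>0$.}
Differentiate the identity $\ell_{i+1}\circ Df_{\Gamma_i}=\ell_i$ with respect to $\xi$:
\[
\ell_{i+1}'\circ Df_{\Gamma_i}+\ell_{i+1}\circ D^2f_{\Gamma_i}(\Gamma_i',\cdot)=\ell_i' .
\]
The second term has norm $\zeta(\Gamma_i)/J_1(\Gamma_i)$. Therefore
\begin{equation}\label{eq:curv}
\zeta(f^ix)\le C\bigl(\|\ell_i'\|+\|\ell_{i+1}'\|\bigr).
\end{equation}
As $\alpha>0$, the measure $m$ has positive entropy. By (H3), $p_0:=m(\zeta>c_2)>0$ for some $c_2>0$.

Let $E_K$ be the set of $z$ such that $\zeta(f^iz)>c_2$ for at least $p_0K/2$ indices $1\le i<K$. By Birkhoff's theorem, $m(E_K)\to1$, and for almost every $x$ the integers $j\ge K$ with $f^{j-K}x\in E_K$ have density $m(E_K)$. For such $j$, \eqref{eq:curv} gives $\|\ell_i'\|\ge c_3$ for at least $p_0K/4$ indices $i\in(j-K,j]$, where $c_3>0$ does not depend on $K$.

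Each of these indices, independently and with probability at least $c_1/2$, belongs to $\mathcal J$ and satisfies $|w_i'|=|\ell_i'(v_i)|\ge c_1c_3$. Put $c=\min(c_1c_3,\,p_0c_1/16)$. By Chebyshev's inequality, $j$ fails to be $K$-good with probability $O(1/K)$. These failures are independent along each residue class modulo $K$. By the law of large numbers, the integers that are not $K$-good have upper density at most $1-m(E_K)+O(1/K)$. This is (D3).

\medskip
\textsc{Step 4. Proof of \eqref{eq:boot}.}
Suppose that $\ldim\nu<\beta<\min(1,\alpha+s)$, and take $\mathcal G$ from Proposition~\ref{prop:thin}. For a chart $(O,\pi)$, put $\varphi=\pi\circ\Phi$. If $\Phi(S)\in\mathcal G\cap O$, then $\varphi(S)$ lies in the $\beta$-thin set $\pi(\mathcal G\cap O)$, and $\varphi'(S)\ne0$. This event has probability zero, by Theorem~\ref{thm:gain}(a) if $\alpha=0$ and by Theorem~\ref{thm:gain}(b) if $\alpha>0$. So $\PP(\Phi(S)\in\mathcal G)=0$. Since $f^{-1}\mathcal G=\mathcal G$, Proposition~\ref{prop:limit} gives $\nu(\mathcal G)=0$, a contradiction.

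\medskip
\textsc{Step 5. Conclusion.}
Put $a_*=1+a_0\lceil1/s\rceil$. Iterating \eqref{eq:boot} from $a=1$ and $\alpha=0$, and using (F4), we get $\mathcal M(a_*)=\{\srb\}$.

Let $b>a\ge a_*$. Take any sequence $\gamma\to0$ and any initial points in $U$. Along a subsequence, the empirical measure over $W_\gamma(a,b)$ converges in law. The limit is almost surely $f$-invariant, and its mean is $\srb$. An ergodic measure is an extreme point of the invariant probabilities, so the limit equals $\srb$ almost surely. This proves the theorem.
\end{proof}

\begin{corollary}[Stochastic stability]\label{cor:main}
Assume \textup{(H1)--(H3)}. For each $\gamma$, let $\nu^\gamma$ be any invariant probability of \eqref{eq:chain}. Every weak limit $\nu^0$ as $\gamma\to0$ satisfies $\nu^0|_U=\nu^0(U)\,\srb$. In particular, if $\Lambda=\T^d$, then $\nu^\gamma$ converges weakly to $\srb$.
\end{corollary}

\begin{proof}
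For continuous $g\ge0$, invariance and Theorem~\ref{thm:main} give $\nu^\gamma(g)\ge\nu^\gamma(U)\,\srb(g)-o(1)$. Since $U$ is open, $\nu^0\ge\nu^0(U)\,\srb$. Both sides give the same mass to $U$, so they agree on $U$.
\end{proof}

\begin{remark}[The time scale is optimal]
Start at a periodic point $x\in\Lambda$ and take bounded noise. Then $X_t$ stays within $\gamma C^t$ of $f^t(x)$. So the conclusion of Theorem~\ref{thm:main} fails when $b$ is small.
\end{remark}

\subsection{Illustrative examples}

\subsubsection{Analytic expanding maps of the circle}

Write $\hat\mu(u)=\E\exp(2\pi\mathrm i\,u\cdot\varepsilon)$, and let $\|\cdot\|_\T$ be the distance to the integer lattice.

\begin{theorem}\label{thm:circle}
Let $f$ be a real-analytic circle map with $|f'|>1$, and let $\mu$ be any probability on $\R$ other than a point mass. The following are equivalent.
\begin{itemize}
\item[(i)] Every family $(\nu^\gamma)$ of invariant probabilities of \eqref{eq:chain} converges weakly to $\srb$.
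\item[(ii)] Either $f$ is not affine, or $f(x)=qx+x_0$ and
\[
\Pi(u):=\prod_{i\in\Z}|\hat\mu(uq^i)|=0\qquad\text{for every }u>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $f$ is not affine, $f''$ has finitely many zeros. Then (H3) holds and Corollary~\ref{cor:main} applies. So let $f(x)=qx+x_0$, for which $\srb$ is Lebesgue measure.

Suppose that $\Pi=0$ on $(0,\infty)$. Invariance gives $|\hat\nu^\gamma(k)|=|\hat\nu^\gamma(qk)|\,|\hat\mu(\gamma k)|$, hence
\[
|\hat\nu^\gamma(k)|\le\prod_{i\ge0}|\hat\mu(\gamma kq^i)| .
\]
For $k\ne0$, write $\gamma|k|=u|q|^{-n}$ with $u\in[1,|q|]$. The right side is at most $\prod_{|i|\le n}|\hat\mu(uq^i)|$. By Dini's theorem, this tends to $0$ uniformly in $u$ as $n\to\infty$. So (i) holds.

Suppose instead that $\Pi(u)>0$ for some $u>0$, and take $\gamma=u|q|^{-n}$. Then $\sum_{i\ge0}(1-|\hat\mu(\gamma q^i)|^2)<\infty$. Thus $\sum_{i\ge0}\E\|\gamma q^i(\varepsilon-\varepsilon')\|_\T^2<\infty$ for independent $\varepsilon,\varepsilon'$ with law $\mu$. By Fubini's theorem, the same holds with $\varepsilon'$ replaced by some constant $y_0$.

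For any real $z$, a nonzero term $\|q^iz\|_\T\le1/(2|q|)$ is multiplied by $|q|$ at each step until it exceeds $1/(2|q|)$. Consequently
\[
\sum_{i\ge0}\|q^iz\|_\T\le4|q|\sum_{i\ge0}\|q^iz\|_\T^2 .
\]
It follows that $Z=\sum_{i\ge0}\gamma q^i(\varepsilon_i-y_0)$ converges almost surely in $\T$. If $x_*$ is a fixed point of $f+\gamma y_0$, the law $\nu^\gamma$ of $x_*+Z$ is invariant for \eqref{eq:chain}. It satisfies $|\hat\nu^\gamma(1)|\ge\Pi(u)$ for every $n$, so (i) fails.
\end{proof}

\begin{remark}
A biased coin on $\{0,1\}$ has $\Pi(1)>0$ for every $q$. So every affine expanding circle map fails (i) for some two-point noise. Moreover, (H3) cannot be weakened to ``$f$ is not affine'' in the $C^\infty$ class. The measures in the introductory example avoid $(-1/6,1/6)$, and they remain invariant when $f$ is modified there.
\end{remark}

\subsubsection{A family of Anosov maps}

Let $F$ be a real-analytic circle map with $F'>2$, and put
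\[
f(x_1,x_2)=(F(x_1)-x_2,\ x_1).
\]
This is an area-preserving Anosov diffeomorphism, with unstable cone $|v_2|\le|v_1|$ and stable cone $|v_1|\le|v_2|$. Hence $\zeta(x)=0$ exactly when $F''(x_1)=0$.

If $F$ is not affine, an orbit contained in this set has both coordinates in a finite set. So (H3) holds. For every noise satisfying (H2), time averages equidistribute towards area in logarithmic time, from every point of $\T^2$.

If $F(x)=qx$, then $f$ is a matrix $A$ with eigenvalues $\lambda_A>1$ and $1/\lambda_A$. Let $\mu$ give masses $3/4,1/8,1/8$ to $(0,0),(1,0),(0,1)$, and take $\gamma=\lambda_A^{-n}$. For $v=v^u+v^s\in\Z^2$, subtracting the integer vector $A^{i-n}v$ shows that
\[
\gamma A^iv=\lambda_A^{i-n}v^u+\lambda_A^{-i-n}v^s\equiv(\lambda_A^{-i-n}-\lambda_A^{n-i})v^s\pmod{\Z^2}.
\]
Thus $\|\gamma A^i\varepsilon_i\|_\T\le C\lambda_A^{-|i-n|}$, and $\sum_{i\ge0}\gamma A^i\varepsilon_i$ converges in $\T^2$. Its law is invariant. Each Fourier coefficient is a product of factors of modulus at least $\max(1/2,\,1-C\lambda_A^{-|i-n|})$, with $C$ depending on the frequency. It therefore stays away from $0$ as $n\to\infty$, and these measures do not converge to area.

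\section{Conclusion}

For hyperbolic systems with one unstable direction, an explicit nonlinearity condition on the map can replace the density assumption on the noise. Under (H1)--(H3), a noise with as few as $d+1$ values excludes every invariant measure on the attractor except the SRB measure. It does so from every nearby initial point, on the shortest possible time scale. The affine examples show that nondegeneracy and moments of the noise do not suffice by themselves.

The proof gives no rate of convergence in $\gamma$, and it concerns time averages rather than the law at a single time. We have not treated state-dependent noise, discontinuous maps, or several unstable directions. In the last case, each positive Lyapunov exponent has its own delay, so a single random series no longer describes the limit.

\appendix
\section{Genericity of the nonlinearity condition}

\begin{proposition}\label{prop:generic}
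Let $f$ be a $C^\infty$ map satisfying \textup{(H1)}. In a $C^\infty$ neighborhood of $f$, condition \textup{(H3)} holds for the continuation of $\Lambda$ on an open dense set of maps.
\end{proposition}

\begin{proof}
In case (E), the maps whose second derivative has only simple zeros form an open dense set, and they satisfy (H3).

In case (A), let $h_g:\Lambda\to\Lambda_g$ be the conjugacy between $f$ and a nearby map $g$. We use the regularity of structural stability \cite{Ruelle}. The point $h_g(x)$ and the spaces $E^u_g$, $E^s_g$ at that point are H\"older in $x$, with an exponent $\vartheta>0$ and a constant that are uniform for $g$ near $f$. They are $C^1$ in $g$, with derivatives jointly continuous in $(g,x)$. Differentiating their invariance equations and using hyperbolicity shows that their derivatives in a direction $v$ are bounded by $C\|v\|_{C^1}$.

Let $z(g,x)=\hat\ell(D^2g(e,e))$, where $e$ and $D^2g$ are taken at $h_g(x)$ and $\hat\ell$ at its image. Its sign can be chosen continuously in a neighborhood of any $(g,x)$. Fix an integer $n>d/\vartheta$ and put
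\[
\mathbf z(g,x)=\bigl(z(g,f^ix)\bigr)_{0\le i<n}.
\]
The set of $g$ for which $\mathbf z(g,\cdot)$ has no zero on $\Lambda$ is open. For such $g$ no orbit stays in $\{\zeta=0\}$, so (H3) holds. We prove that this set is dense.

Start from any $g$ near $f$. Perturb it slightly, without changing its $1$-jets along the finitely many periodic orbits of period less than $n$, so that $z\neq0$ at these points. Then $z\ne0$ on an open neighborhood of these points, for all nearby maps. Let $\Lambda'$ be the complement of this neighborhood in $\Lambda$.

For $x\in\Lambda'$, the points $p_i=h_g(f^ix)$, $0\le i<n$, are distinct. Let $\chi$ be smooth, compactly supported, and equal to $|p|^2/2$ near $0$. Put
\[
v_i(p)=\eta^2\chi\bigl((p-p_i)/\eta\bigr)\,e_{g(p_i)} .
\]
Since $\|v_i\|_{C^1}=O(\eta)$, the derivatives of $\mathbf z(\cdot,x)$ at $g$ in the directions $v_0,\dots,v_{n-1}$ form the matrix $\mathrm{Id}+O(\eta)$. By compactness of $\Lambda'$, there is a finite-dimensional family $(g_u)$ through $g$ for which $u\mapsto\mathbf z(g_u,x)$ is a submersion, uniformly in $x\in\Lambda'$ and small $u$.

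For each $x\in\Lambda'$, the set of small $u$ with $|\mathbf z(g_u,x)|\le C\delta$ thus has Lebesgue measure $O(\delta^n)$. Cover $\Lambda'$ by $O(\delta^{-d/\vartheta})$ balls of radius $\delta^{1/\vartheta}$ centered in $\Lambda'$. By H\"older continuity, the set of small $u$ for which $\mathbf z(g_u,\cdot)$ has a zero has measure $O(\delta^{n-d/\vartheta})$ for every $\delta>0$. It is therefore null, which proves density.
\end{proof}

\end{document}
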